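# The Limits of Auto-Double Robustness on a Network

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much double robustness is possible when the outcome model is an auto-regression, the mean of a unit's outcome given the outcomes of the other units. Liu, Zhang and Tchetgen Tchetgen (2025) proposed an estimator of this kind for local interventions on a network. We show that under contagion it can be biased even when both of its models are correct, and we then bound what any estimator can achieve.

Consider binary outcomes, degrees at most $\Delta\ge3$, and an auto-logistic working model with couplings of size at most $J$. Let the working propensity score have uniform relative error $\delta<1$, and let the working auto-regression have uniform error $\epsilon>0$ in half-log-odds. The large-network minimax risk, in the worst case over networks, working models and rates of weak dependence, is $\delta\,\mathfrak m(\epsilon)$ up to a factor $1+\delta$. Here $\mathfrak m(\epsilon)$ is the Ising magnetization of the $\Delta$-regular tree in field $\epsilon$. As $\epsilon\downarrow0$, the risk has order $\delta\epsilon$, $\delta\epsilon^{1/3}$ or $\delta$ according as $(\Delta-1)\tanh J$ is below, equal to or above one. The first and last orders persist when the true outcome law is itself auto-logistic.

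For outcomes with at least four values, we exhibit logistic auto-regressions that permit no uniformly consistent estimator for any $\delta>0$. This holds with the auto-regression known exactly, arbitrarily weak contagion, and a network of independent pairs.

## 1 Introduction

A doubly robust estimator offers two guarantees: (i) it is consistent if either of two working models is consistent, and (ii) its bias is at most of the order of the product of their errors. Contagion puts both in question. The convenient outcome model on a network describes each outcome given the neighboring outcomes, but an intervention moves those outcomes too. The local models must therefore be solved jointly, and their errors can accumulate.

Liu, Zhang and Tchetgen Tchetgen (2025), henceforth LZT, try to avoid this step by inserting the auto-regression directly into an augmented inverse propensity weighted (AIPW) function. We first give a counterexample to their identification theorem. The more important question is whether some other use of the same two working models would succeed.

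For binary outcomes and uniform nuisance errors, we answer this with upper and lower bounds whose ratio is $1+\delta$. In the worst case over weakly dependent networks of degree at most $\Delta$, guarantee (ii) is available exactly when $(\Delta-1)\tanh J<1$. Guarantee (i) is available exactly when $(\Delta-1)\tanh J\le1$. Above this threshold, an auto-regression with any positive error improves on inverse weighting by at most a constant factor.

Next, we show that this last failure cannot be avoided by assuming the Markov property for the true outcome law. It occurs for auto-logistic laws that agree with the working model at all but an arbitrarily small fraction of units.

Finally, we consider non-binary outcomes on independent pairs. There, an exactly known auto-regression gives double robustness only if it is linear-fractional in the neighbor's outcome.

**Related Literature.** Auto-models are due to Besag (1974), and Tchetgen Tchetgen et al. (2021) used them for g-computation on networks. Shpitser et al. (2024) obtain doubly robust estimators on pairs, using models for conditional densities rather than conditional means. Bhattacharya and Sen (2025) give computational barriers to evaluating causal effects in a known Ising outcome model. Our barriers are statistical and apply to estimators with unlimited computing time. The minimax theories of Kandiros et al. (2026) and Karwa and Airoldi (2026) concern designed experiments, where the propensity score is known.

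Our criterion is the structure-agnostic risk of Balakrishnan et al. (2023). For independent units, Jin and Syrgkanis (2024) show that the product of the nuisance errors is the optimal rate for average treatment effects; see also Bonvini et al. (2024). These are the closest earlier lower bounds, and they correspond to $J=0$ below. To our knowledge, no such bound was known under contagion. The use of mixtures that align the errors of the two nuisance functions goes back to Robins and Ritov (1997).

Our upper bound adapts the recursion of Weitz (2006), applied to the Ising threshold by Mossel and Sly (2013), to laws that are only approximately Markov. Related comparison theorems appear in Rebeschini and van Handel (2014) and Bresler and Nagaraj (2019). One lower bound uses phase coexistence on random regular graphs (Dembo and Montanari, 2010), in the spirit of the gadgets of Sly (2010). It also conditions on noisy copies of the spins, a device familiar from Montanari (2008).

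Section 2 gives the setup and the counterexample. Section 3 defines the minimax risk, Section 4 states the main results, and Section 5 concludes. All proofs are in Appendix A.

## 2 Setup

A known network on $n$ units has graph distance $d$ and degrees at most $\Delta$, where $\Delta\ge3$. Unit $i$ has treatment $A_i\in\{\pm1\}$ and outcome $Y_i$. Except in Section 4.3, $Y_i\in\{\pm1\}$. We condition on covariates and absorb them into unit-specific functions.

The data have a strictly positive law $P(\mathbf a,\mathbf y)=p(\mathbf a)q(\mathbf y\mid\mathbf a)$. Under network consistency and ignorability, $q(\cdot\mid\mathbf a)$ is the law of the potential outcome $\mathbf Y(\mathbf a)$. Every such $P$ is compatible with these assumptions: draw the potential outcomes independently of $\mathbf A$.

Fix $K\ge1$. Let $\mathcal N_i$ be the ball of radius $K$ around $i$, so that $|\mathcal N_i|\le\kappa:=\Delta^{K+1}$. Write $\mathbf a^{(i)}=(\mathbf 1_{\mathcal N_i},\mathbf a_{-\mathcal N_i})$ and $\mu_i(\mathbf a)=\mathrm E[Y_i\mid\mathbf A=\mathbf a]$. The target is LZT's local intervention mean,
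$$
\psi=\frac1n\sum_i\psi_i,\qquad \psi_i=\mathrm E[Y_i(\mathbf A^{(i)})]=\mathrm E[\mu_i(\mathbf A^{(i)})].
$$
The two nuisance functions are
$$
\pi_i=\mathrm P(\mathbf A_{\mathcal N_i}=\mathbf 1\mid\mathbf A_{-\mathcal N_i}),\qquad
\beta_i(\mathbf y_{-i},\mathbf a)=\mathrm E[Y_i\mid\mathbf Y_{-i}=\mathbf y_{-i},\mathbf A=\mathbf a].
$$
Theorem 2.1 of LZT asserts that
$$
W_i=\beta_i(\mathbf Y_{-i},\mathbf A^{(i)})+\frac{1\{\mathbf A_{\mathcal N_i}=\mathbf 1\}}{\pi_i}\{Y_i-\beta_i(\mathbf Y_{-i},\mathbf A^{(i)})\}
$$
has mean $\psi_i$, even if one nuisance function is replaced by an incorrect one.

**Proposition 2.1.** *Let the network be a single edge, let the treatments be independent fair coins, and let*
$$
q(\mathbf y\mid\mathbf a)\propto\exp\{Jy_1y_2+\tau(a_1y_1+a_2y_2)\},\qquad J,\tau>0.
$$
*With both nuisance functions correct, $\mathrm E[W_i]<\psi_i$. For $J=\tau=\frac12\log3$, the two values are $2/5$ and $2/3$.*

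**Remark 2.1.** LZT's proof replaces the observed $\mathbf Y_{-i}$ by $\mathbf Y_{-i}(\mathbf A^{(i)})$. These agree when $\mathbf A_{\mathcal N_i}=\mathbf 1$, but the first term of $W_i$ is averaged over all assignments. Their appendix also gives an AIPW function based on the marginal regression $\mu_i$, and that function is unaffected. The question is how much an auto-regression can tell us about $\mu_i$. ∎

## 3 Working Auto-Models and the Minimax Risk

The analyst is given fixed working models, for example ones fitted to external data. Fix $J\ge0$ and $0<\sigma\le2^{-\kappa}$.

**Assumption 3.1 (Working Auto-Models).** The working propensity score $\hat\pi_i\in[\sigma,1]$ is a function of the treatments at distance $K+1$ from $i$. The working auto-regression is auto-logistic:
$$
\hat\beta_i(\mathbf y_{-i},\mathbf a)=\tanh\Big(h_i(\mathbf a)+\sum_{j\sim i}J_{ij}y_j\Big),\qquad J_{ij}=J_{ji}\in[-J,J].\tag{1}
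$$
The field $h_i$ is any real function of the treatments of $i$ and its neighbors.

**Assumption 3.2 (Nuisance Errors).** For every unit and all values of the arguments,
$$
\text{(i)}\ \ |\pi_i/\hat\pi_i-1|\le\delta,\qquad\text{(ii)}\ \ |\operatorname{artanh}\beta_i-\operatorname{artanh}\hat\beta_i|\le\epsilon.
$$

Like LZT, we also require weak dependence in the style of Kojevnikov et al. (2021). An *envelope* is a nonincreasing sequence $\zeta$ with $\zeta(0)=1$ and limit $\zeta(\infty)=0$.

**Assumption 3.3 (Weak Dependence).** If $f_1,f_2$ are $[-1,1]$-valued functions of the data on sets of units $S_1,S_2$, then $|\mathrm{Cov}(f_1,f_2)|\le|S_1||S_2|\,\zeta(d(S_1,S_2))$.

Define
$$
\mathcal R(\epsilon,\delta)=\sup_\zeta\ \limsup_{n\to\infty}\ \sup_{\text{network},\,\hat\pi,\,\hat\beta}\ \inf_{\hat\psi}\ \sup_P\ \mathrm E_P|\hat\psi-\psi(P)|.
$$
The last supremum is over laws satisfying Assumptions 3.2 and 3.3, and is zero if there are none. The estimator may use the data, the network, the working models and all constants in any way.

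## 4 Main Results

### 4.1 The Minimax Risk for Binary Outcomes

Let $\theta=\tanh J$ and $g(t)=\operatorname{artanh}(\theta\tanh t)$. The function $g$ is bounded, and concave on $[0,\infty)$. For $\epsilon>0$, the equation
$$
t=\epsilon+(\Delta-1)g(t)\tag{2}
$$
therefore has a unique positive root $t^*$. Put
$$
\mathfrak m(\epsilon)=\tanh\{\epsilon+\Delta g(t^*)\}.
$$
This is the mean spin of the Ising model with coupling $J$ and field $\epsilon$ on the infinite $\Delta$-regular tree.

**Theorem 4.1.** *For all $\epsilon>0$ and $0\le\delta<1$,*
$$
\frac{\delta}{1+\delta}\,\mathfrak m(\epsilon)\ \le\ \mathcal R(\epsilon,\delta)\ \le\ \delta\,\mathfrak m(\epsilon).
$$
*As $\epsilon\downarrow0$,*
$$
\mathfrak m(\epsilon)\sim
\begin{cases}
\dfrac{1+\theta}{1-(\Delta-1)\theta}\,\epsilon, & (\Delta-1)\theta<1,\\[2ex]
\dfrac{\Delta}{\Delta-1}\Big(\dfrac{3\epsilon}{1-\theta^2}\Big)^{1/3}, & (\Delta-1)\theta=1,\\[2ex]
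\mathfrak m(0+)>0, & (\Delta-1)\theta>1.
\end{cases}
$$

The following estimator approaches the upper bound as its radius $r\ge K+1$ grows. For each $\mathbf a$, consider all positive outcome laws that satisfy Assumption 3.2(ii) at the units at distance less than $r$ from $i$. The Ising law defined by (1) is one of them. Let $\tilde\mu_i(\mathbf a)$ be the midpoint of the range of $\mathrm E[Y_i]$ over these laws, and set
$$
\hat\psi_r=\frac1n\sum_i\Big[\tilde\mu_i(\mathbf A^{(i)})+\frac{1\{\mathbf A_{\mathcal N_i}=\mathbf 1\}}{\hat\pi_i}\{Y_i-\tilde\mu_i(\mathbf A^{(i)})\}\Big].\tag{3}
$$
The constraints are linear in the outcome law and pass to its marginal on the ball of radius $r$. Thus $\tilde\mu_i$ is computed by two linear programs whose size does not depend on $n$.

**Remark 4.1.** The augmentation in (3) uses no observed outcomes. By Theorem 4.1, using them cannot improve the guarantee $\delta\,\mathfrak m(\epsilon)$ by more than the factor $1+\delta$. ∎

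**Remark 4.2.** Our lower bounds use independent blocks whose size does not depend on $n$. Inverse weighting with the true propensity score is root-$n$ consistent in every one of these examples. In Theorems 4.1 and 4.2(ii), however, the blocks may grow as $\epsilon\downarrow0$. These results therefore rely on the supremum over $\zeta$, and we do not determine the risk for a fixed envelope. ∎

### 4.2 The Risk under the Outcome Markov Assumption

Theorem 4.1 allows the true outcome law to be only approximately Markov. LZT's Markov assumption for outcomes holds exactly if $\beta_i$ also has the form (1). Let $\mathcal R_{\rm M}$ be the risk when $P$ is restricted in this way, with the true couplings equal to the working ones. Only the fields can now be misspecified.

**Theorem 4.2.** *Let $\epsilon>0$ and $0<\delta<1$.*

*(i) For every $J$,*
$$
\frac{\delta}{1+\delta}\tanh\epsilon\le\mathcal R_{\rm M}(\epsilon,\delta)\le\delta\,\mathfrak m(\epsilon).
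$$

*(ii) If $(\Delta-1)\theta>1$, then $\mathcal R_{\rm M}(\epsilon,\delta)\ge c\delta$, where $c>0$ depends only on $(\Delta,J,K)$. For any $\eta>0$, the same bound holds if we also require $\beta_i=\hat\beta_i$ at all but a fraction $\eta$ of the units.*

As $\epsilon\downarrow0$, therefore, $\mathcal R_{\rm M}$ has order $\delta\epsilon$ below the threshold and order $\delta$ above it. The treatment laws used in (ii) are not required to be Markov, in keeping with LZT's union model.

For estimators with the local form used by LZT, even an exact outcome model is insufficient.

**Corollary 4.1.** *Suppose $(\Delta-1)\theta>1$ and $0<\delta<1$. Consider any estimator $n^{-1}\sum_iT_i$ in which the $T_i$ are uniformly bounded and are determined by the network, working models and data within a fixed distance of $i$. There are arbitrarily large networks of independent blocks of fixed size on which $\hat\beta=\beta$, Assumption 3.2(i) holds, and the absolute bias is at least $c\delta/2$.*

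### 4.3 Non-Binary Outcomes

Let outcomes lie in a finite set $\mathcal Y\subset[-1,1]$ with at least two elements. Let $\beta_1(y_2)$ and $\beta_2(y_1)$ be the auto-regressions of some positive law on $\mathcal Y^2$. Let $2w$ be the length of the range of $\mathrm E[(Y_1+Y_2)/2]$ over all positive laws with these auto-regressions.

Consider $N$ independent, not necessarily identically distributed, linked pairs. Each pair has exactly the auto-regressions $(\beta_1,\beta_2)$ under every assignment, and satisfies Assumption 3.2(i) with $\hat\pi_i=1/4$. Both of LZT's Markov assumptions hold automatically. Let $R_N(\delta)$ be the minimax expected absolute error for $\psi$ when $(\beta_1,\beta_2)$ is known.

**Theorem 4.3.** *For $0\le\delta<1$ and every $N$,*
$$
\frac{\delta}{1+\delta}\,w\le R_N(\delta)\le\delta w+\frac8{\sqrt N}.
$$
*If both auto-regressions are affine, then $w=0$. Conversely, if $w=0$, then each $\beta_i$ is linear-fractional, in the sense that*
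$$
(b_1y+b_2)\beta_i(y)=b_3y+b_4\quad\text{on }\mathcal Y,\qquad(b_1,b_2)\ne(0,0),\tag{4}
$$
*for some constants $b_1,\dots,b_4$. In particular, $w>0$ if $|\mathcal Y|\ge4$ and $\beta_1(y)=\tanh(h+\lambda y)$ with $\lambda\ne0$.*

**Remark 4.3.** The last case occurs in Besag's auto-binomial model. Let $Y_1,Y_2$ be independent averages of $L\ge3$ fair signs, and tilt their law by $\exp\{L(hy_1+hy_2+\lambda y_1y_2)\}$. Both auto-regressions are $\tanh(h+\lambda y)$. For every $\lambda\neq0$ and $\delta>0$, no estimator is uniformly consistent. Here, as in LZT's general theory, the outcome model specifies conditional means. Specifying the full conditional distributions would determine $\mu_i$. ∎

## 5 Conclusion

An auto-regression protects against an incorrect propensity score to the extent that it determines the marginal regression. For binary outcomes on networks of bounded degree, the worst-case uncertainty is $\mathfrak m(\epsilon)$. For richer outcomes it can be positive even when $\epsilon=0$.

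Three questions remain open. At the critical coupling, we only place $\mathcal R_{\rm M}$ between the orders $\delta\epsilon$ and $\delta\epsilon^{1/3}$. Above it, we have not determined the binary risk when both the treatment and outcome laws are exactly Markov. Finally, the threshold may move if the dependence envelope is held fixed as $\epsilon\downarrow0$.

---

# Supplementary Material

## A Mathematical Proofs

A *ferromagnet* is a law on $\{\pm1\}^m$ of the form $Z^{-1}\exp(\sum_{\{i,j\}}J_{ij}y_iy_j+\sum_ih_iy_i)$ with all $J_{ij}\ge0$. We use four published facts.

**(F1)** In a ferromagnet with nonnegative fields, $\mathrm E[Y_i]$ is nonnegative and nondecreasing in every coupling (Griffiths, 1967; Kelly and Sherman, 1968).

**(F2)** In any ferromagnet, coordinatewise nondecreasing functions have nonnegative covariance. In particular, $\mathrm E[Y_i]$ is nondecreasing in every field (Fortuin et al., 1971).

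**(F3)** There are finite connected $\Delta$-regular graphs of arbitrarily large girth (Erdős and Sachs, 1963).

**(F4)** Consider the zero-field ferromagnet with coupling $J$ on an edge set $\mathcal E$. For any exchangeable law $\nu$ on $\{\pm1\}^2$ with marginal $\nu_1$,
$$
\log Z\ge|\mathcal E|\{J\,\mathrm E_\nu[YY']+\mathrm{Ent}(\nu)\}-\sum_i(\deg i-1)\,\mathrm{Ent}(\nu_1),
$$
where $\mathrm{Ent}$ is Shannon entropy. This is a case of the Bethe lower bound for log-supermodular models (Ruozzi, 2012).

On a block of $m$ units, $\bar Y$ denotes the average outcome. The four lemmas used below are stated and proved in Section A.5.

### A.1 Proof of Proposition 2.1

Write $\beta_1(y_2,\mathbf 1)=\tanh(\tau+Jy_2)=b_0+b_1y_2$. Then
$$
b_0=\tfrac12\{\tanh(\tau+J)+\tanh(\tau-J)\}>0,\qquad b_1=\tfrac12\{\tanh(\tau+J)-\tanh(\tau-J)\}\in(0,1).
$$
The weighted residual in $W_1$ has conditional mean zero given $(\mathbf A,Y_2)$. The symmetry $(\mathbf a,\mathbf y)\mapsto(-\mathbf a,-\mathbf y)$ gives $\mathrm E[Y_2]=0$. Hence $\mathrm E[W_1]=b_0$.

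On the other hand, $\psi_1=b_0+b_1\psi_2$ and $\psi_1=\psi_2$, so $\psi_1=b_0/(1-b_1)>b_0$. In the numerical example, $b_0=b_1=2/5$. ∎

### A.2 Proof of Theorem 4.1

**Upper bound.** Set $t_0=\infty$, $g(\infty)=J$ and $t_{k+1}=\epsilon+(\Delta-1)g(t_k)$. Then $t_k\downarrow t^*$. Lemma A.1 and the inequality $|\tanh x-\tanh x'|\le2\tanh(|x-x'|/2)$ show that the range defining $\tilde\mu_i(\mathbf a)$ has half-length at most
$$
\mathfrak m_r:=\tanh\{\epsilon+\Delta g(t_{r-1})\}.
$$
This range contains $\mu_i(\mathbf a)$. Conditioning on $\mathbf A_{-\mathcal N_i}$ in (3) gives
$$
|\mathrm E\hat\psi_r-\psi|=\Big|\frac1n\sum_i\mathrm E\Big[\Big(\frac{\pi_i}{\hat\pi_i}-1\Big)(\mu_i-\tilde\mu_i)(\mathbf A^{(i)})\Big]\Big|\le\delta\,\mathfrak m_r .
$$
Each summand in (3) is bounded by $3/\sigma$ and depends only on data within distance $r$. Separating pairs of units according to whether their distance exceeds $2r+D$, we obtain
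$$
\mathrm{Var}(\hat\psi_r)\le9\sigma^{-2}\{\Delta^{2r+D+1}/n+\Delta^{2r+2}\zeta(D)\}.
$$
Let $n\to\infty$, then $D\to\infty$, then $r\to\infty$. This gives $\mathcal R\le\delta\,\mathfrak m(\epsilon)$.

**Lower bound.** By (F3), choose a connected $\Delta$-regular graph $H$ of girth greater than $2r+1$. Take the working model with $h_i=0$ and $J_{ij}=J$. Let $Q^\pm$ be the ferromagnets on $H$ with coupling $J$ and constant fields $\pm\epsilon$. Both satisfy Assumption 3.2(ii), and their means are opposite.

Delete every edge outside the tree formed by the radius-$r$ ball around $i$, and sum out that tree from its leaves. By (F1),
$$
\mathrm E_{Q^+}[Y_i]\ge\tanh\{\epsilon+\Delta g(t'_r)\},\qquad t'_0=0,\quad t'_{k+1}=\epsilon+(\Delta-1)g(t'_k).
$$
Lemma A.3 now gives $\mathcal R\ge\frac{\delta}{1+\delta}\tanh\{\epsilon+\Delta g(t'_r)\}$. Since $t'_r\uparrow t^*$, the bound follows.

**Expansions.** Suppose $(\Delta-1)\theta\le1$. At $\epsilon=0$, zero is the only nonnegative root of (2), so $t^*\to0$ as $\epsilon\downarrow0$. Substitute $g(t)=\theta t-\theta(1-\theta^2)t^3/3+O(t^5)$ into (2). Below the threshold this gives $t^*\sim\epsilon/\{1-(\Delta-1)\theta\}$, and at the threshold it gives $(t^*)^3\sim3\epsilon/(1-\theta^2)$. In both cases $\mathfrak m(\epsilon)\sim\epsilon+\Delta\theta t^*$.

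If $(\Delta-1)\theta>1$, then $t^*$ decreases to the positive root of $t=(\Delta-1)g(t)$. ∎

### A.3 Proof of Theorem 4.2 and Corollary 4.1

For (i), the upper bound follows from Theorem 4.1. For the lower bound, apply Lemma A.3 to a single unit with $h_i=0$ and $\mathrm E_{Q^\pm}[Y]=\pm\tanh\epsilon$. Every positive law on a single unit is auto-logistic.

For (ii), we construct a law $P$ and an unobserved variable $U$. We then compare $P$ with its conditional laws given $U$, whose mixture is again $P$.

Take $c_1,c_2$ and a graph $H$ on a sufficiently large even number $m$ of units from Lemma A.4. Set
$$
c_3=\frac{c_1^4}{4e^4},\qquad\tau=\delta\min\Big\{\frac{c_2}8,\frac{c_3}{64\kappa}\Big\},\qquad k=\Big\lceil\frac4{c_3\tanh^2\epsilon}\Big\rceil,
$$
and require $m\ge k$ and $k/m\le\eta$. We repeatedly use the following observation. If two laws have density ratio in $[e^{-x},e^x]$, then so does the ratio of any variance, or any minimum mean squared prediction error, under the two laws. This holds because each is an infimum of expectations of nonnegative functions.

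**Step 1: a treatment law under which $\bar Y$ stays uncertain.** For $s\in\mathbb R$, let $q_s(\cdot\mid\mathbf a)$ be the ferromagnet on $H$ with coupling $J$ and fields $s+\tau a_i$. Let $v_s(\mathbf a)$ be the variance of $\bar Y$ under this law. Since $\partial_s\mathrm E_s[\bar Y\mid\mathbf a]=m\,v_s(\mathbf a)$,
$$
m\int_{\mathbb R}v_s(\mathbf a)\,ds\le2.\tag{5}
$$
By (F1) and symmetry, the mean of $\bar Y$ is nonnegative at $s=\tau$ and nonpositive at $s=-\tau$. It therefore vanishes at some $s(\mathbf a)\in[-\tau,\tau]$.

At $s(\mathbf a)$, the density relative to the zero-field law is at most $e^{4\tau m}$. By Lemma A.4, the event $|\bar Y|\le c_1$ then has probability at most $e^{-c_2m/2}\le1/2$. Hence $v_{s(\mathbf a)}(\mathbf a)\ge c_1^2/2$.

Moving $s$ by at most $1/m$ changes the density by a factor in $[e^{-2},e^2]$. Thus $v_s(\mathbf a)\ge c_1^2/(2e^2)$ on an interval of length $2/m$, and
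$$
m\int_{\mathbb R}v_s(\mathbf a)^2\,ds\ge2c_3.\tag{6}
$$
Summing (5) and (6) over $\mathbf a$ shows that some $s$ satisfies $\sum_{\mathbf a}v_s(\mathbf a)^2\ge c_3\sum_{\mathbf a}v_s(\mathbf a)$. Fix this $s$. Define $P$ by $p(\mathbf a)\propto v_s(\mathbf a)$ and $q=q_s$. Then
$$
\mathrm E\,\mathrm{Var}(\bar Y\mid\mathbf A)\ge c_3.\tag{7}
$$
The working models are the auto-regression of $q_s$ and $\hat\pi_i=2^{-|\mathcal N_i|}$.

**Step 2: the unobserved variable.** For a set $S$ of $k$ units, generate $U\in\{\pm1\}^S$ by
$$
\mathrm P(u\mid\mathbf a,\mathbf y)=\prod_{j\in S}\frac{e^{\epsilon u_jy_j}}{2\cosh\epsilon}.
$$
Put $\rho=\tanh\epsilon$. If $S$ is chosen uniformly at random, then $(k\rho)^{-1}\sum_{j\in S}U_j$ is unbiased for $\bar Y$ given $\mathbf Y$. Its noise variance is $(1-\rho^2)/(k\rho^2)$ and its sampling variance is at most $1/k$. We can therefore fix $S$ so that
$$
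\mathrm E\,\mathrm{Var}(\bar Y\mid\mathbf A,U)\le1/(k\rho^2)\le c_3/4.\tag{8}
$$

Let $P_u=P(\cdot\mid U=u)$. Its outcome law given $\mathbf a$ is $q_s(\cdot\mid\mathbf a)$ with the field at each $j\in S$ shifted by $\epsilon u_j$. It is auto-logistic, satisfies Assumption 3.2(ii), and has $\beta_i=\hat\beta_i$ outside $S$.

The treatment law of $P_u$ is proportional to $v_s(\mathbf a)\mathrm P(u\mid\mathbf a)$. Flipping one treatment changes $q_s$ by a factor in $[e^{-4\tau},e^{4\tau}]$, and so does the same to each of $v_s(\mathbf a)$ and $\mathrm P(u\mid\mathbf a)$. Thus $|\log(\pi_i/\hat\pi_i)|\le8\tau\kappa\le\delta/8$ under $P$ and under every $P_u$. Assumption 3.2(i) follows.

**Step 3: $U$ is informative about individual outcomes.** Define
$$
V_i(\mathbf a)=\mathrm{Var}\big(\mathrm E[Y_i\mid\mathbf A,U]\ \big|\ \mathbf A=\mathbf a\big).
$$
The variance of an average is at most the average of the variances. So (7) and (8) give $m^{-1}\sum_i\mathrm E V_i(\mathbf A)\ge3c_3/4$.

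Also,
$$
V_i(\mathbf a)=\mathrm{Var}(Y_i\mid\mathbf a)-\min_f\mathrm E[(Y_i-f(U))^2\mid\mathbf a],
$$
and both terms are at most one. Replacing $\mathbf a$ by $\mathbf a^{(i)}$ changes the law of $(\mathbf Y,U)$ by a factor in $[e^{-4\tau\kappa},e^{4\tau\kappa}]$. It therefore changes $V_i$ by at most $2(e^{4\tau\kappa}-1)\le c_3/4$. Hence
$$
\frac1m\sum_i\mathrm E V_i(\mathbf A^{(i)})\ge c_3/2.\tag{9}
$$

**Step 4: the targets differ.** Fix $i$ and $\mathbf a$. Let a subscript $*$ denote conditioning on $\mathbf A=\mathbf a^{(i)}$, and put $\phi(u)=\mathrm E_*[Y_i\mid U=u]$. By the definition of $\psi_i$,
$$
\psi_i(P)-\mathrm E\,\psi_i(P_U)=\mathrm E\,\Gamma_i(\mathbf A),\qquad
\Gamma_i(\mathbf a)=\sum_u\{\mathrm P(u\mid\mathbf a^{(i)})-\mathrm P(u\mid\mathbf a)\}\phi(u).
$$
The law of $(\mathbf Y,U)$ given $\mathbf a$ is its law given $\mathbf a^{(i)}$, tilted by
$$
\Lambda(\mathbf y)=\exp\Big(-2\tau\sum_{j\in\mathcal N_i:\,a_j=-1}y_j\Big).
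$$
Consequently $\Gamma_i(\mathbf a)=-\mathrm{Cov}_*(\Lambda,\phi(U))/\mathrm E_*\Lambda$.

Given $\mathbf a^{(i)}$, the vector $(\mathbf Y,U)$ is a ferromagnet, and $\phi$ is nondecreasing by (F2). The function
$$
-\Lambda(\mathbf y)-2\tau e^{-2\tau\kappa}\,1\{a_i=-1\}\,y_i
$$
is also nondecreasing. Indeed, $-\Lambda$ is nondecreasing, and when $a_i=-1$, raising $y_i$ increases it by at least $(e^{2\tau}-e^{-2\tau})e^{-2\tau\kappa}\ge4\tau e^{-2\tau\kappa}$.

Apply (F2) to these two functions. Since $\mathrm{Cov}_*(Y_i,\phi(U))=V_i(\mathbf a^{(i)})$ and $\mathrm E_*\Lambda\le e^{2\tau\kappa}$,
$$
\Gamma_i(\mathbf a)\ge2\tau e^{-4\tau\kappa}\,1\{a_i=-1\}V_i(\mathbf a^{(i)})\ge\tau\,1\{a_i=-1\}V_i(\mathbf a^{(i)}).
$$
Now $V_i(\mathbf A^{(i)})$ is a function of $\mathbf A_{-i}$, and $\mathrm P(A_i=-1\mid\mathbf A_{-i})\ge(1+e^{4\tau})^{-1}\ge1/3$. Together with (9), this gives
$$
\psi(P)-\mathrm E\,\psi(P_U)\ge\tau c_3/6.
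$$
Apply Lemma A.2 to the point mass at $P$ and the distribution of $P_U$. This proves (ii) with $c=(c_3/12)\min\{c_2/8,\ c_3/(64\kappa)\}$.

**Proof of the corollary.** Suppose that $|T_i|\le C$ and that $T_i$ has radius $r$. Use the construction above with $\epsilon=1$. By Lemma A.2, the estimator has absolute bias at least $c\delta$ under some product of the block laws. Now supply the true auto-regression of that law as the working model. At most a fraction $k\Delta^{r+1}/m$ of the summands change, each by at most $2C$. For large $m$, the bias changes by at most $c\delta/2$. ∎

### A.4 Proof of Theorem 4.3

For the lower bound, apply Lemma A.3 to laws whose means approach the two ends of the range defining $w$. For the upper bound, let $\mu_0$ be the midpoint of that range, and average $\mu_0+4\cdot1\{A_1=A_2=1\}(\bar Y-\mu_0)$ over the pairs. Each term has absolute bias at most $\delta w$ and standard deviation at most $8$.

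The conditional means of a positive law lie strictly between $\min\mathcal Y$ and $\max\mathcal Y$. An affine auto-regression therefore has slope of absolute value less than one. If both are affine, the equations $\mathrm EY_1=\beta_1(\mathrm EY_2)$ and $\mathrm EY_2=\beta_2(\mathrm EY_1)$ have a unique solution, so $w=0$.

Conversely, suppose $w=0$, and let $\mu$ be the common value of $\mathrm E[Y_1+Y_2]$. Let $\mathcal S$ be the linear space of functions
$$
f_1(y_2)\{y_1-\beta_1(y_2)\}+f_2(y_1)\{y_2-\beta_2(y_1)\}.
$$
A positive law $Q$ has the given auto-regressions exactly when it annihilates $\mathcal S$. If a signed measure $\nu$ also annihilates $\mathcal S$, then $Q+t\nu$, once normalized, is another such law for small $t$. Hence $\nu$ annihilates $y_1+y_2-\mu$. By finite-dimensional duality, there are $f_1,f_2$ with
$$
y_1+y_2-\mu=f_1(y_2)\{y_1-\beta_1(y_2)\}+f_2(y_1)\{y_2-\beta_2(y_1)\}.\tag{10}
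$$

Taking differences in both variables gives
$$
\{f_1(y_2)-f_1(y_2')\}(y_1-y_1')+\{f_2(y_1)-f_2(y_1')\}(y_2-y_2')=0.
$$
Thus $f_1(y)=by+d_1$ and $f_2(y)=-by+d_2$ for some constants. Substituting into (10) and separating variables yields constants $e_1,e_2$ with
$$
(by+d_1)\beta_1(y)=(d_2-1)y+e_1,\qquad(d_2-by)\beta_2(y)=(d_1-1)y+e_2.
$$
If $b=d_1=0$, then $d_2=1$ and $\beta_2$ is affine with slope $-1$, which is impossible. So (4) holds for $\beta_1$, and by symmetry for $\beta_2$.

Finally, for $\beta_1(y)=\tanh(h+\lambda y)$, equation (4) becomes
$$
\{(b_1-b_3)y+b_2-b_4\}e^{2h+2\lambda y}-\{(b_1+b_3)y+b_2+b_4\}=0.
$$
The two affine factors are not both identically zero, because $(b_1,b_2)\ne(0,0)$. If the first is identically zero, there is at most one root. Otherwise the second derivative of the left side has at most one zero, and Rolle's theorem allows at most three roots. Hence (4) fails when $|\mathcal Y|\ge4$. ∎

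### A.5 Technical Lemmas and Their Proofs

**Lemma A.1.** *Fix a graph with degrees at most $\Delta$, real fields $h_v$, and couplings $|J_{vj}|\le J$. Fix a vertex $o$ and $r\ge1$. Suppose that two positive laws $q,q'$ both satisfy*
$$
\Big|\operatorname{artanh}\mathrm E[Y_v\mid\mathbf Y_{-v}]-h_v-\sum_{j\sim v}J_{vj}Y_j\Big|\le\epsilon\quad\text{whenever }d(o,v)<r.\tag{11}
$$
*Then, with $t_k$ as in Section A.2,*
$$
|\operatorname{artanh}\mathrm E_qY_o-\operatorname{artanh}\mathrm E_{q'}Y_o|\le2\{\epsilon+\deg(o)\,g(t_{r-1})\}.
$$

*Proof.* We use induction on $r$, over all graphs and fields. Label the neighbors of $o$ as $1,\dots,D$, and write $J_k=J_{ok}$. Let $q^-$ be the law of $\mathbf Y_{-o}$ under $q$ given $Y_o=-1$. The marginal odds of $Y_o=1$ equal the $q^-$-expectation of the conditional odds. Thus (11) at $o$ gives
$$
\Big|\operatorname{artanh}\mathrm E_qY_o-h_o-\tfrac12\log\mathrm E_{q^-}e^{2\sum_kJ_kY_k}\Big|\le\epsilon.\tag{12}
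$$
Define
$$
q_k\propto q^-\exp\Big(2\sum_{l<k}J_ly_l+J_ky_k\Big),\qquad\ell_k=\operatorname{artanh}\mathrm E_{q_k}Y_k,
$$
and let $g_k(x)=\operatorname{artanh}(\tanh J_k\tanh x)$. By telescoping,
$$
\mathrm E_{q^-}e^{2\sum_kJ_kY_k}=\prod_k\frac{\mathrm E_{q_k}e^{J_kY_k}}{\mathrm E_{q_k}e^{-J_kY_k}}=\exp\Big(2\sum_kg_k(\ell_k)\Big).\tag{13}
$$
Define $q'_k$ and $\ell'_k$ from $q'$ in the same way.

The conditioning and the tilting shift the fields of $q$ and $q'$ by the same amounts. On the graph with $o$ deleted, $q_k$ and $q'_k$ therefore satisfy (11) with common fields at every vertex at distance less than $r-1$ from $k$. In that graph $k$ has degree at most $\Delta-1$. For $r\ge2$, the induction hypothesis gives $|\ell_k-\ell'_k|\le2t_{r-1}$. For $r=1$ this bound is trivial.

Finally,
$$
|g_k'(x)|\le g'(x)=\frac{\theta(1-\tanh^2x)}{1-\theta^2\tanh^2x},
$$
and $g'$ is even and nonincreasing in $|x|$. Its integral over an interval of length $2t$ is at most $2g(t)$. Hence $|g_k(\ell_k)-g_k(\ell_k')|\le2g(t_{r-1})$. Combining this with (12) and (13) proves the lemma. ∎

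**Lemma A.2.** *Fix a connected network $H$ with working models. Let $\Pi_+$ and $\Pi_-$ be finitely supported priors on laws satisfying Assumption 3.2. Suppose that they induce the same mixture law for the data, and that their prior means of $\psi$ differ by at least $2\gamma$. On any number of disjoint copies of $H$, every estimator has absolute bias, and hence risk, at least $\gamma$ under some product of laws from the supports. All these products satisfy Assumptions 3.2 and 3.3, with an envelope depending only on $H$.*

*Proof.* Draw the laws of the blocks independently from $\Pi_+$, or independently from $\Pi_-$. The data have the same distribution in both cases, so the estimator has the same mean. The means of the target differ by at least $2\gamma$. The average bias under one of the two priors therefore has absolute value at least $\gamma$.

By independence, the nuisance functions are those of the individual blocks. If $H$ has $m$ units, two sets at distance at least $m$ meet no common block. Hence $\zeta(D)=1\{D<m\}$ is a valid envelope. ∎

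**Lemma A.3.** *On a connected network $H$ with $m$ units and a finite outcome set, take $\hat\pi_i=2^{-|\mathcal N_i|}$ and a working auto-regression that does not depend on $\mathbf a$. Let $Q^+,Q^-$ be positive outcome laws that satisfy Assumption 3.2(ii), where $\epsilon=0$ is allowed. Then for $0\le\delta<1$, the conclusion of Lemma A.2 holds with*
$$
\gamma=\frac{\delta}{1+\delta}\cdot\frac{\mathrm E_{Q^+}\bar Y-\mathrm E_{Q^-}\bar Y}{2}.
$$

*Proof.* Draw a fair sign $z$, and put $X(\mathbf a)=z\prod_{j=1}^ma_j$. Under $\Pi_\pm$, use
$$
p(\mathbf a)=2^{-m}\{1+\delta X(\mathbf a)\},\qquad
q(\cdot\mid\mathbf a)=\frac{1+\omega}2Q^++\frac{1-\omega}2Q^-,\qquad
\omega=\pm\frac{\delta-X(\mathbf a)}{1+\delta}.
$$
Note that $|\omega|\le1$. The auto-regression of a mixture lies pointwise between those of its components, so Assumption 3.2(ii) holds. Summing out any one treatment cancels $X$. Thus $\mathbf A_{-\mathcal N_i}$ is uniform and $\pi_i/\hat\pi_i=1+\delta X(\mathbf a^{(i)})$, which gives Assumption 3.2(i).

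For each fixed $\mathbf a$, averaging over $z$ gives
$$
\mathrm E_z[1+\delta X]=1,\qquad\mathrm E_z[(1+\delta X)\omega]=0,\qquad\mathrm E_z[\omega]=\pm\frac\delta{1+\delta}.
$$
By the first two identities, both priors induce the law $2^{-m}(Q^++Q^-)/2$. The distribution of $\mathbf A^{(i)}$ does not depend on $z$. So by the third identity, the prior means of $\psi$ are $\frac12(\mathrm E_{Q^+}\bar Y+\mathrm E_{Q^-}\bar Y)\pm\gamma$. Lemma A.2 applies. ∎

The last lemma is a version of the known phase coexistence on random regular graphs (Dembo and Montanari, 2010). We include a proof of the form we need.

**Lemma A.4.** *Suppose $(\Delta-1)\theta>1$. There are $c_1\in(0,1)$ and $c_2>0$, depending only on $(\Delta,J)$, with the following property. For every sufficiently large even $m$, some connected graph on $m$ vertices has degrees at most $\Delta$, and its zero-field ferromagnet with coupling $J$ satisfies $\mathrm P(|\bar Y|\le c_1)\le e^{-c_2m}$.*

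*Proof.* For small $x$, let $\nu^x(y,y')=\{1+x(y+y')+\theta yy'\}/4$, and put
$$
F(x)=\tfrac\Delta2\{J\theta+\mathrm{Ent}(\nu^x)\}-(\Delta-1)\,\mathrm{Ent}(\nu^x_1).
$$
The function $F$ is even, and direct calculation gives
$$
F(0)=\log2+\tfrac\Delta2\log\cosh J,\qquad F''(0)=\frac{(\Delta-1)\theta-1}{1+\theta}>0.
$$
Choose $x$ and $c_2>0$ with $F(x)=F(0)+3c_2$. Choose $c_1\in(0,1)$ with $J\Delta c_1\le c_2$.

Take the union of $\Delta$ independent uniform perfect matchings. Let $Z_0$ be the part of its partition function that comes from $|\bar y|\le c_1$.

Fix a balanced $\mathbf y$, meaning $\bar y=0$. The expected weight contributed by one matching equals the expected weight of a fixed matching under a uniform balanced configuration. A uniform configuration is balanced with probability at least $1/(m+1)$, so this expectation is at most $(m+1)(\cosh J)^{m/2}$. Any $\mathbf y$ with $|\bar y|\le c_1$ can be balanced by at most $c_1m/2$ flips, which change its log-weight by at most $J\Delta c_1m$. Therefore
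$$
\mathrm E Z_0\le(m+1)^\Delta e^{m\{F(0)+c_2\}}.
$$

The expected number of pairs of parallel edges is at most $\Delta^2$. Using $\binom{m/2}j^2\le\binom m{2j}$ and $\Delta\ge3$, the probability that the union is disconnected is at most
$$
\sum_{1\le j\le m/4}\binom m{2j}\left\{\binom{m/2}j\Big/\binom m{2j}\right\}^\Delta\le\sum_{1\le j\le m/4}\binom{m/2}j^{-1}=o(1).
$$
By Markov's inequality, for large $m$ some connected realization has $Z_0\le3\,\mathrm EZ_0$ and at most $3\Delta^2$ duplicate edges. Delete the duplicates. The graph remains connected, and $\log Z_0$ changes by $O(1)$.

On the resulting graph, (F4) gives $\log Z\ge mF(x)-O(1)$. Hence $Z_0/Z\le\exp\{-2c_2m+O(\log m)\}\le e^{-c_2m}$ for large $m$. ∎

## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. R. Stat. Soc. B*, 36, 192–236.

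Bhattacharya, S. and Sen, S. (2025). Causal inference under interference: computational barriers and algorithmic solutions. arXiv:2512.08252.

Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

Bresler, G. and Nagaraj, D. (2019). Stein's method for stationary distributions of Markov chains and application to Ising models. *Ann. Appl. Probab.*, 29.

Dembo, A. and Montanari, A. (2010). Gibbs measures and phase transitions on sparse random graphs. *Braz. J. Probab. Stat.*, 24.

Erdős, P. and Sachs, H. (1963). Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, 12.

Fortuin, C. M., Kasteleyn, P. W. and Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.*, 22, 89–103.

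Griffiths, R. B. (1967). Correlations in Ising ferromagnets, I and II. *J. Math. Phys.*, 8.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Kelly, D. G. and Sherman, S. (1968). General Griffiths' inequalities on correlations in Ising ferromagnets. *J. Math. Phys.*, 9.

Kojevnikov, D., Marmer, V. and Song, K. (2021). Limit theorems for network dependent random variables. *J. Econometrics*, 222, 882–908.

Liu, J., Zhang, D. and Tchetgen Tchetgen, E. J. (2025). Auto-doubly robust estimation of causal effects on a network. arXiv:2506.23332.

Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19.

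Mossel, E. and Sly, A. (2013). Exact thresholds for Ising–Gibbs samplers on general graphs. *Ann. Probab.*, 41.

Rebeschini, P. and van Handel, R. (2014). Comparison theorems for Gibbs measures. *J. Stat. Phys.*, 157.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 16, 285–319.

Ruozzi, N. (2012). The Bethe partition function of log-supermodular graphical models. *Advances in Neural Information Processing Systems*, 25.

Shpitser, I., Park, C., Tchetgen Tchetgen, E. and Andrews, R. (2024). Modeling interference via symmetric treatment decomposition. arXiv:1709.01050.

Sly, A. (2010). Computational transition at the uniqueness threshold. *Proceedings of FOCS*.

Tchetgen Tchetgen, E. J., Fulcher, I. R. and Shpitser, I. (2021). Auto-g-computation of causal effects on a network. *J. Amer. Statist. Assoc.*, 116, 833–844.

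Weitz, D. (2006). Counting independent sets up to the tree threshold. *Proceedings of STOC*.
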